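# A Memory-Restricted Learning Algorithm with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each input, the memory-restricted learning algorithm of Ghattas and Perera follows the advisor with the largest credit and updates only that credit. Their main theorem shows that it settles on the right advisor when the data are independent, one advisor has a positive mean reward, and all the others have a negative one. We obtain the same conclusion, for the same algorithm, for every stationary ergodic sequence of data satisfying a finite-energy condition. No mixing is needed. The condition holds in the original setting, and for any data subject to a little label noise. When it holds uniformly and the strong mixing coefficients are summable, we also remove the assumption on the means: the algorithm settles if and only if some mean is positive, and it then settles on an advisor with positive mean. This last result can fail for coefficients of order $(\log\log n)^3/n$. Finally, we bound the tail of the settling time, with optimal orders for polynomially mixing data and for Gaussian long-range dependence.

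## 1 Introduction: basic ideas on learning from dependent data.

A learner must predict a label $Y$ from an input $X$ with the help of a few advisors. Data arrive in batches, called cycles, which cannot be stored. The memory-restricted learning algorithm (MRLA) of Ghattas and Perera [1] keeps one credit for each input and each advisor. It uses the advisor with the largest credit, which we call the *leader*, and adds the reward obtained to that credit.

Theorem 3.1 of [1] states that, almost surely, the leader is eventually the best advisor and the normalized credits converge. It assumes independent, identically distributed observations. Its other assumptions serve to guarantee the following sign pattern.

- **(H1)** For each input, one advisor has a positive mean reward and every other advisor has a negative mean reward.

The motivating application in [1] is network traffic, where independence is hard to justify. Let $Z_j$ denote the data of cycle $j$. We assume that $(Z_j)_{j\in\mathbb Z}$ is stationary and ergodic. Its mixing coefficients are

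$$\alpha(n)=\sup|P(E\cap E')-P(E)P(E')|,\qquad \varphi(n)=\sup|P(E'\mid E)-P(E')|,$$

where $E\in\sigma(Z_j,j\le0)$ has positive probability and $E'\in\sigma(Z_j,j\ge n)$.

The difficulty is that a credit collects rewards only while its advisor leads. Those cycles are selected by the data, so under dependence they need not be a fair sample. Indeed, Section 4 gives exponentially mixing data satisfying (H1) for which, with positive probability, MRLA never settles and nearly all its predictions are wrong.

What prevents such traps is a *finite-energy* condition: the other cycles, past and future, must not force the reward of the present cycle to have the wrong sign. We prove three results.

1. Under finite energy, the theorem of [1] holds for all ergodic data. Several positive means are allowed (Theorem 3.1).
2. Under uniform finite energy, and when no mean is zero, the tail of the settling time is exponential for $\varphi$-mixing data. It is $O(n^{-a})$ when $\alpha(n)=O(n^{-a})$, and $O(e^{-cn^\gamma})$ for data driven by a Gaussian sequence with correlations $O(n^{-\gamma})$, $0<\gamma<1$ (Theorem 3.2). The last two orders are attained.
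3. Under uniform finite energy and $\sum\alpha(n)<\infty$, the existence of a positive mean is necessary and sufficient for settling (Theorem 3.3). Advisors with mean zero are then harmless, although they can trap the algorithm when $\alpha(n)=O((\log\log n)^3/n)$.

**Remark 1.1:** A later account of the algorithm [2], motivated by non-stationary data, relies on martingales, as does [1]. For a single input, the rule coincides with the risk-sensitive satisficing rule, which [3] studies for independent Bernoulli rewards, allowing several positive means. With two advisors and independent data it is an oscillating random walk [9].

Other rules have bounded regret when a suitable reward level is known and the conditional mean rewards are fixed [4], [5]; piecewise constant means are treated in [6]. For dependent rewards, [7] obtains logarithmic regret under summable $\varphi$-mixing by playing in batches of growing length, a device that MRLA does not have. The closest result in spirit is that of Tarrès and Vandekerkhove [8]. They extend the convergence of the randomized Narendra algorithm to payoffs whose averages converge at rate $(\log n)^{-1-\epsilon}$. We know of no earlier convergence theorem for MRLA with dependent cycles.

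**Remark 1.2:** Several of our tools are borrowed. Finite energy and local modification come from percolation [10], [11]. Forcing a stretch of favourable steps is a device of Comets and Zeitouni [12]. Lemma 3.3 uses the covering argument of the maximal ergodic theorem, and Lemma 3.4 uses Gordin's decomposition [14]. The recursion in Theorem 3.3 is of the kind usual in multiscale renormalization (see, for instance, [13]).

## 2 General description of the algorithm.

Inputs and labels belong to finite sets $S_X$ and $S_Y$, with $J=|S_Y|\ge2$. The advisors form the set $H=\{1,\dots,K\}$, $K\ge2$. The reward $R(x,u,y,h)$ of advisor $h$ for answering $u$ at input $x$, when the label is $y$, is positive if $u=y$ and negative otherwise.

The data $Z_j$ consist of a training sample of size $T$ and a validation sample $(X_i^j,Y_i^j)_{i\le V}$. Advisors $1,\dots,K-1$ are fixed experts. Advisor $K$ is the function $\hat f_j$ of a class $\mathcal F$ that maximizes the empirical reward on the training sample of cycle $j$, with a fixed rule for ties. Write $a_j(x,h)$ for the answer of $h$ at $x$ in cycle $j$, and set

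$$\xi_j(x,h)=\frac1V\sum_{i=1}^V R\big(x,a_j(x,h),Y_i^j,h\big)1_{\{X_i^j=x\}},\qquad \mu_h(x)=\mathbb E\,\xi_0(x,h).$$

Thus $\xi_j(x,h)$ is a fixed function of $Z_j$ and takes finitely many values. In the setting and notation of [1], $\mu_h(x)=\lambda_h(x)\pi(x)$.

Starting from arbitrary deterministic credits $c_0$, the algorithm is

$$h_j(x)=\arg\max_{h\in H}c_j(x,h),\qquad c_{j+1}(x,h)=c_j(x,h)+\xi_j(x,h)1_{\{h=h_j(x)\}}.$$

Ties go to the largest index.

Each row of the credit matrix is updated without reference to the others. We therefore fix an input $x$ that has positive probability of occurring in a validation sample, and omit it from the notation.

Advisor $h$ is *good* if $\mu_h>0$ and *neutral* if $\mu_h=0$. Let $G$ be the set of good advisors, and put $W_n(h)=\sum_{j=0}^{n-1}\xi_j(h)$. The *settling time* is

$$\tau=\inf\{t\ge0:\ h_t\in G\text{ and }h_u=h_t\text{ for all }u\ge t\}.$$

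When $\tau<\infty$, we write $h_\infty=h_\tau$.

A *switch time* is a time $t\ge1$ with $h_t\ne h_{t-1}$. The *spread* at time $t$ is $\max_hc_t(h)-\min_hc_t(h)$. Let $B$ bound the initial spread and all possible values of $|\xi_j(h)|$, and let $\delta$ be the smallest nonzero such value. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Theoretical results.

Cycle $j$ is *active*, written $I_j=1$, if $x$ occurs in its validation sample. Otherwise $I_j=0$ and no credit moves. Put $\eta_j(h)=\xi_j(h)$ for $h\in G$, and $\eta_j(h)=-\xi_j(h)$ for $h\notin G$. Let $\mathcal O_j=\sigma(I_j;\ Z_i,\ i\ne j)$, and define

$$p_j=\min_{h\in H}P\big(\eta_j(h)>0\mid\mathcal O_j\big)\ \text{ if }I_j=1,\qquad p_j=1\ \text{ if }I_j=0.$$

The finite-energy condition and its uniform version are:

- **(H2)** $p_0>0$ a.s.
- **(H3)** $p_0\ge\varepsilon$ a.s., for some $\varepsilon>0$.

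**Remark 3.1:** In the setting of [1], (H3) always holds. By independence, it suffices that $P(\eta_0(h)>0)>0$ for every $h$. This is clear if $\mu_h\ne0$. If $\mu_h=0$, note that $\xi_0(h)\ne0$ when the validation sample consists of $V$ copies of one pair $(x,y)$. Being centred, $\xi_0(h)$ then takes both signs with positive probability.

**Remark 3.2:** Take any stationary ergodic data, and replace each validation label, independently with probability $\epsilon>0$, by a uniform label. The new data are ergodic and satisfy (H3) with $\varepsilon=(\epsilon/J)^V$. Indeed, given the original data and the noise in the other cycles, all the validation labels of cycle $0$ equal any prescribed value with at least that probability. Nothing further is required of the inputs or of the training samples.

We begin with the behaviour of the credits between switches.

**Lemma 3.1** *Let $s$ be $0$ or a switch time, let $t\le\infty$ be the next switch time, and let $h=h_s$. Then:*

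*i) the spread at each time $u\in[s,t)$ is at most $B+W_u(h)-W_s(h)$;*

*ii) $W_u(h)\ge W_s(h)-2B$ for all finite $u\in[s,t]$, and $W_t(h)\le W_s(h)$ if $t<\infty$.*

**Proof:** Suppose that the spread at $s$ is at most $B$, as it is for $s=0$. Until time $t$ the other credits are frozen. They lie in $[c_s(h)-B,m]$, where $m\le c_s(h)$ is their maximum. This gives i). A spread is nonnegative and a step is at most $B$, so the first part of ii) follows.

If $t<\infty$, then $m-B\le c_t(h)\le m$, which gives the second part. It also shows that all credits lie in $[m-B,m]$ at time $t$. We conclude by induction over the switch times. ◇

Call cycle $j$ *helpful* if $I_j=0$ or $\eta_j(h_j)>0$. For an interval $Q$ of nonnegative integers, let $\mathrm{Help}(Q)$ be the event that all its cycles are helpful.

**Lemma 3.2** *Let $G\ne\emptyset$, $L\ge B$ and $Q=[t,t+\ell)$.*

*i) Suppose that at time $t$ the leader is good or the spread is at most $L$. If $\mathrm{Help}(Q)$ holds and $Q$ contains at least $2KL/\delta$ active cycles, then at time $t+\ell$ a good advisor leads all the others by more than $L$.*

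*ii) Let $E\in\sigma(Z_i,\ i\notin Q;\ I_i,\ i\in Q)$. Under (H3),*

$$P(E\cap\mathrm{Help}(Q))\ge\varepsilon^\ell P(E).$$

*Under (H2), for each $\ell$ and $u>0$ there is $u'>0$, independent of $t$ and $E$, such that $P(E)\ge u$ implies $P(E\cap\mathrm{Help}(Q))\ge u'$.*

**Proof:** i) The credits of the good advisors are frozen until one of them leads. Until then, the leader loses at least $\delta$ in each active cycle. Each advisor outside $G$ can therefore lead in at most $L/\delta+1\le2L/\delta$ active cycles. At least $2L/\delta$ active cycles remain when a good advisor first leads. That advisor keeps the lead and gains at least $2L$.

ii) For $j\in Q$, let $E'=E\cap\mathrm{Help}([t,j))$. Both $E'$ and $h_j$ are $\mathcal O_j$-measurable. Hence, for every $e>0$,

$$P(E'\cap\{j\text{ is helpful}\})\ge\mathbb E(p_j1_{E'})\ge e\,\big(P(E')-P(p_0<e)\big).$$

Apply this $\ell$ times. Under (H3) take $e=\varepsilon$. Under (H2) use that $P(p_0<e)\to0$ as $e\to0$. ◇

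We now reduce settling to a condition on blocks of one fixed length. Given $0<\lambda\le B$, set

$$r=\Big\lceil\frac{4KB^2}{\delta\lambda}\Big\rceil,\qquad\kappa=\frac{\lambda}{4B},\qquad q=\Big\lceil\frac r\kappa\Big\rceil,\qquad\theta=\frac{\kappa}{16q}.$$

For an integer $b\ge1$, *block* $i$ is the interval $[ib,(i+1)b)$. It is *atypical* if, for some $h$, the sum of $\eta_j(h)$ over the block is less than $\lambda b$. Let $A_v$ count the atypical blocks among $0,\dots,v-1$, and put

$$\Gamma_m=\{A_v\le\theta v\text{ for all }v\ge m\}.$$

It is important that $\theta$ does not depend on $b$.

**Lemma 3.3** *Let $G\ne\emptyset$.*

*i) Under (H3), $P(\{\tau>bm\}\cap\Gamma_m)\le(1-\varepsilon^{rb})^{m/(4q)}$ for $m\ge q$.*

*ii) Under (H2), $\tau<\infty$ a.s. on $\bigcup_m\Gamma_m$.*

**Proof:** For $w\ge1$, the *window* $Q_w$ is the union of blocks $wq-r,\dots,wq-1$. The remaining blocks are *free*. Let $\mathcal B$ be the $\sigma$-algebra generated by all the $I_j$ and by the data in the free blocks. Call a window *favourable* if:

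- a) each of its blocks has at least $\lambda b/B$ active cycles;
- b) in every run of consecutive blocks ending just before it, the proportion that are both free and atypical is at most $\kappa$;
- c) the same holds for every run beginning just after it.

Only blocks with nonnegative index are considered. Being favourable is a $\mathcal B$-measurable event.

*Step 1: if $Q_w$ is favourable and $\mathrm{Help}(Q_w)$ holds, then $\tau\le wqb$.*

In a run as in b) or c), the proportion of blocks belonging to windows is at most $r/q\le\kappa$. For every $h$, the average of $\eta_j(h)$ over the run is therefore at least

$$(1-2\kappa)\lambda-2\kappa B\ge0.$$

An additional incomplete block lowers the sum by at most $Bb$.

Put $L=2Bb$. If the leader at the start of the window is not good, then b) and Lemma 3.1 i) bound the spread by $B+Bb\le L$. By a), the window contains at least $r\lambda b/B\ge2KL/\delta$ active cycles. By Lemma 3.2 i), a good advisor leads by more than $L$ at the end of the window. By c), its credit never falls more than $Bb$ below its value at that time, so it leads forever.

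*Step 2: on $\Gamma_m$, with $m\ge q$, at least $m/(4q)$ windows with $w\le m/q$ are favourable.*

A window failing a) contains an atypical block, so there are at most $\theta m$ such windows.

For each window failing b), mark the block just before it. Take the rightmost marked block and a run violating b) that ends there. Repeat with the rightmost marked block not yet covered. This covers the marked blocks by disjoint runs, in each of which the proportion of atypical blocks exceeds $\kappa$. Hence at most $A_m/\kappa\le\theta m/\kappa$ windows fail b).

For c), do the same from left to right. A violating run of blocks $[u,v)$ with $u\le m$ has $v\le2m$, since otherwise $A_v>\kappa v/2>\theta v$. Hence at most $A_{2m}/\kappa\le2\theta m/\kappa$ windows fail c).

In all, at most $4\theta m/\kappa=m/(4q)$ windows fail, out of $\lfloor m/q\rfloor\ge m/(2q)$.

*Step 3: conclusion.*

Under (H3), Lemma 3.2 ii) shows that $\mathrm{Help}(Q_w)$ has probability at least $\varepsilon^{rb}$, given $\mathcal B$ and the cycles before $Q_w$. Conditioning on $\mathcal B$ and using Steps 1 and 2 gives i).

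For ii), let $E_w$ be the event that $Q_w$ is favourable and no earlier favourable window is entirely helpful. The events $E_w\cap\mathrm{Help}(Q_w)$ are disjoint, so their probabilities tend to zero. By Lemma 3.2 ii), $P(E_w)\to0$. On $\{\tau=\infty\}$, the event $E_w$ holds for every favourable window. By Step 2,

$$P(\{\tau=\infty\}\cap\Gamma_m)\le\frac{4q}m\sum_{w\le m/q}P(E_w)\longrightarrow0.$$

Since $\Gamma_m$ increases with $m$, ii) follows. ◇

This yields our first main result.

**Theorem 3.1** *Let the data be stationary and ergodic. Assume (H2), and assume that no advisor is neutral. If $G\ne\emptyset$, then $\tau<\infty$ a.s. and*

$$\lim_n\frac{c_n(x,h)}n=\mu_h(x)1_{\{h=h_\infty(x)\}}\quad\text{a.s., for every }h\in H.\tag{1}$$

*If $G=\emptyset$, there are a.s. infinitely many switch times.*

**Proof:** Suppose $G\ne\emptyset$, and take $\lambda=\frac12\min_h|\mu_h|$. By the ergodic theorem, the probability $e_b$ that a block is atypical tends to zero as $b\to\infty$.

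For fixed $b$, the blocks form a stationary sequence, so $A_v/v$ converges a.s. to a random variable with mean $e_b$. With probability at least $1-e_b/\theta$ this limit is less than $\theta$, and then some $\Gamma_m$ holds. Lemma 3.3 gives $P(\tau=\infty)\le e_b/\theta$ for every $b$, so $\tau<\infty$ a.s. Moreover,

$$c_n(h)-W_n(h)1_{\{h=h_\infty\}}\ \text{ is constant for }n\ge\tau,\tag{2}$$

and (1) follows from the ergodic theorem.

If $G=\emptyset$, every $W_n(h)$ tends to $-\infty$. By Lemma 3.1 ii), no advisor leads forever. ◇

**Remark 3.3:** Under (H1), $h_\infty(x)$ is the unique good advisor. By Remark 3.1, Theorem 3.1 thus contains Theorem 3.1 of [1].

Also, the proof of Lemma 3.3 i) uses only that $p_j\ge\varepsilon$ for all $j$, and $G$ may be any nonempty set of advisors. It therefore gives settling for non-stationary data too, whenever the upper frequency of atypical blocks is below $\theta$ for some $b$.

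We turn to the speed of convergence.

**Theorem 3.2** *Assume (H3). Assume also that $G\ne\emptyset$ and that no advisor is neutral.*

*i) If $\varphi(n)\to0$, at any rate, then $P(\tau>n)\le Ce^{-cn}$.*

*ii) Let $a>0$. If $\alpha(n)=O(n^{-a})$, then $P(\tau>n)=O(n^{-a})$. If $\sum n^{a-1}\alpha(n)<\infty$, then $\mathbb E\tau^a<\infty$.*

*iii) Let $(U_j)$ be a stationary Gaussian sequence with $|\mathrm{Cov}(U_0,U_n)|=O(n^{-\gamma})$, $0<\gamma<1$. Suppose that, given $U$, the cycles are independent and the law of $Z_j$ is a fixed function of $U_j$, Lipschitz in total variation. Then $P(\tau>n)\le Ce^{-cn^\gamma}$.*

**Proof:** Keep $\lambda$ as above, and fix $b$ with $e_b\le\theta/8$. Put $d(v)=P(A_v>\theta v/2)$. If $A_v>\theta v$ for some $v\in[2^{i-1}m,2^im]$, then $A_{2^im}>\theta2^{i-1}m$. Lemma 3.3 therefore gives, for $m\ge q$,

$$P(\tau>bm)\le e^{-cm}+\sum_{i\ge1}d(2^im).\tag{3}$$

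It remains to bound $d$.

i) Choose $s$ with $\varphi(s)\le\theta/8$, and split the blocks into residue classes modulo $s$. Given the earlier blocks of its class, a block is atypical with probability at most $\theta/4$. Azuma's inequality in each class gives $d(v)\le Ce^{-cv}$.

ii) Let $a'=\min(a,1/2)$, and fix integers $D\ge(a+1)/a'$ and $N\ge16D/\theta$. With $u=\lceil v/N\rceil$, cut the first $Nu$ blocks into $N$ segments of $u$ blocks. Call a segment *heavy* if it has more than $\theta u/4$ atypical blocks.

The number of atypical blocks in a segment has mean at most $\theta u/8$ and variance at most $u(1+2\sum_{i=1}^u\alpha(i))$. By Chebyshev's inequality, a segment is heavy with probability $O(u^{-a'})$.

For $v\ge3N$, the inequality $A_v>\theta v/2$ implies $A_{Nu}>3\theta Nu/8$. More than $\theta N/8\ge2D$ segments are then heavy, and $D$ of them are pairwise non-adjacent. Thus

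$$d(v)\le N^D\big((Cu^{-a'})^D+D\alpha(u)\big)\le C\big(v^{-a-1}+\alpha(\lceil v/N\rceil)\big).$$

With (3), this proves the first claim.

Since $\alpha$ is nonincreasing, the second hypothesis implies $\alpha(n)=O(n^{-a})$, and then $\sum_i2^{ia}d(2^i)<\infty$. By (3), $\sum_l2^{la}P(\tau>b2^l)<\infty$, so $\mathbb E\tau^a<\infty$.

iii) Let $\Psi=\mathbb E(A_v\mid U)$. Changing one $U_j$ by $t$ affects only one block, and changes $\Psi$ by at most $C|t|$. Hence $\Psi$ is a $C\sqrt v$-Lipschitz function of $(U_0,\dots,U_{bv-1})$ for the Euclidean norm. Summing along rows shows that the covariance matrix of this vector has operator norm $O(v^{1-\gamma})$.

Since $\mathbb E\Psi\le\theta v/8$, Gaussian concentration gives $P(\Psi>\theta v/4)\le e^{-cv^\gamma}$. Hoeffding's inequality, applied given $U$, gives $P(A_v>\Psi+\theta v/4)\le e^{-cv}$. Thus $d(v)\le2e^{-cv^\gamma}$. ◇

We now admit neutral advisors. Their lead need not remain bounded in probability, so windows fixed in advance no longer suffice. We must steer the algorithm at its switch times, and show that these cannot all fall in periods that are unfavourable to the good advisors.

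We use the following theorem of Oodaira and Yoshihara [15]. For a bounded, centred, stationary sequence with $\sum\alpha(n)<\infty$ and partial sums $W_n$, the limit $\sigma^2=\lim\mathrm{Var}(W_n)/n$ exists and is the sum of the autocovariances over $\mathbb Z$. If $\sigma>0$, then $W_{\lfloor nt\rfloor}/(\sigma\sqrt n)$ converges in law, on bounded time intervals, to Brownian motion.

**Lemma 3.4** *Assume (H2) and $\sum\alpha(n)<\infty$. For every neutral advisor, $\sigma>0$.*

**Proof:** Omit $h$, and let $\mathcal P_j=\sigma(Z_i,i<j)$. The covariance inequality for bounded variables gives $\mathbb E|\mathbb E(\xi_i\mid\mathcal P_j)|\le4B\alpha(i-j+1)$ for $i\ge j$. Hence

$$g_j=\sum_{i\ge j}\mathbb E(\xi_i\mid\mathcal P_j)$$

is integrable, and the variables $m_j=\xi_j+g_{j+1}-g_j$ are stationary ergodic martingale differences.

Suppose $\sigma=0$. Then $M_n=\sum_{j<n}m_j=W_n+g_n-g_0$ satisfies $\mathbb E|M_n|=o(\sqrt n)$. Burkholder's weak-type inequality [16] states that

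$$P\Big(\sum_{j=0}^{n-1}m_j^2>u^2\Big)\le C\,\mathbb E|M_n|/u,\qquad u>0.$$

So $n^{-1}\sum_{j=0}^{n-1}m_j^2\to0$ in probability, and the ergodic theorem gives $m_0=0$ a.s. Consequently,

$$\xi_0+\sum_{0<|j|\le n}\xi_j=g_{-n}-g_{n+1}.$$

The Cesàro averages of the right-hand side tend to zero a.s. Thus $\xi_0$ is a.s. a function of the other cycles. Condition (H2) then forces $\xi_0<0$ on $\{I_0=1\}$, contradicting $\mathbb E\xi_0=0$. ◇

For integers $s<t$, call $[s,t]$ an *excursion* of $h$ if

$$W_u(h)\ge W_s(h)-2B\ \text{ for }u\in[s,t],\qquad W_t(h)\le W_s(h).$$

A *chain* is a finite set of times in which any two consecutive elements bound an excursion of some advisor. This definition involves the data but not the credits. The restriction of a chain to an interval is a chain. By Lemma 3.1, the switch times in a bounded interval form a chain.

An *$n$-cell* is an interval $[in,(i+1)n)$. For an integer $\Lambda$, let $\mathcal X(\Lambda,n)$ be the event that some chain in $[0,\Lambda^2n)$ meets exactly $30$ cells of length $\Lambda n$ and, inside each of them, at most $61$ cells of length $n$. The next lemma says that such sparse chains are unlikely.

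**Lemma 3.5** *Assume (H2) and $\sum\alpha(n)<\infty$. Then*

$$\lim_{\Lambda\to\infty}\Lambda^2\limsup_{n\to\infty}P(\mathcal X(\Lambda,n))=0.$$

**Proof:** The *pattern* of such a chain is the list $i_0<\dots<i_M$ of the indices of the $n$-cells that it meets. Here $M<1830$. Its *gaps* are $d_l=i_l-i_{l-1}$. Group the thirty large cells into ten consecutive triples. Each triple contains at most $183$ of the indices, and the first and last differ by more than $\Lambda$. So at least ten gaps are at least $\Lambda/183$.

Let $z=\log\Lambda$, and let $\Omega_n$ be the event that:

- for every neutral $h$, $W(h)$ oscillates by at most $z\sqrt n$ on each interval $[in,(i+1)n]$, $0\le i<\Lambda^2$;
- no other advisor has an excursion of length at least $n$ in $[0,\Lambda^2n]$.

By the ergodic theorem, the second requirement holds with probability tending to one. By Lemma 3.4 and the convergence to Brownian motion,

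$$\limsup_nP(\Omega_n^c)\le C\Lambda^2e^{-cz^2}=o(\Lambda^{-2}).$$

Fix a pattern and a gap $d_l\ge2$, and put $s'=(i_{l-1}+1)n$ and $t'=i_ln$. On $\Omega_n$, a chain with this pattern crosses the gap by an excursion of a neutral advisor $h$. For large $n$, this implies

$$\min_{s'\le u\le t'}\big(W_u(h)-W_{s'}(h)\big)\ge-2z\sqrt n,\qquad W_{t'}(h)-W_{s'}(h)\le2z\sqrt n.\tag{4}$$

By the reflection principle, the transition density from $y$ to $y'$ in time $t$ of Brownian motion killed at zero is at most $Cyy't^{-3/2}$. Therefore the probability that (4) holds for some neutral $h$ has upper limit at most $Cz^3d_l^{-3/2}$. For $d_l=1$ we impose no condition, and the same bound is trivial.

The events (4) for different gaps depend on sets of cycles at distance at least $n$ from one another. The probability of their intersection exceeds the product of their probabilities by at most $M\alpha(n)$, which tends to zero.

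We now sum over the finitely many patterns. There are at most $\Lambda^2$ choices of $i_0$, and boundedly many choices of $M$ and of the positions of ten long gaps. Since $\sum d^{-3/2}<\infty$,

$$\limsup_nP(\mathcal X(\Lambda,n)\cap\Omega_n)\le C\Lambda^2z^{5490}\Big(\sum_{d\ge\Lambda/183}d^{-3/2}\Big)^{10}=O(z^{5490}\Lambda^{-3}).$$

This is $o(\Lambda^{-2})$. ◇

We can now dispense with (H1) altogether.

**Theorem 3.3** *Assume (H3) and $\sum\alpha(n)<\infty$. If $\max_h\mu_h>0$, then $\tau<\infty$ a.s., and (1) and (2) hold. If $\max_h\mu_h\le0$, there are a.s. infinitely many switch times.*

**Proof:** In the second case, every $W(h)$ is a.s. unbounded below. This follows from the ergodic theorem if $\mu_h<0$, and from Lemma 3.4 and the convergence to Brownian motion if $\mu_h=0$. Lemma 3.1 ii) gives the claim.

Suppose now that $G\ne\emptyset$. Fix an integer $C_0\ge4K/(\delta P(I_0=1))$. For an integer $L\ge B$, put $\ell=C_0L$. Call a time $t$ *open* if $[t,t+\ell)$ contains at least $2KL/\delta$ active cycles and

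$$W_u(g)-W_{t+\ell}(g)\ge-L\quad\text{for all }g\in G\text{ and }u\ge t+\ell.\tag{5}$$

Otherwise $t$ is *closed*. This property depends only on the cycles from $t$ onwards.

*Step 1: there are a.s. finitely many open switch times.*

Let $E_t$ be the event that $t$ is an open switch time. At a switch time the spread is at most $B$. By Lemma 3.2 i) and (5), the event $E_t\cap\mathrm{Help}([t,t+\ell))$ implies $t\le\tau\le t+\ell$. Lemma 3.2 ii) applies to $E_t$, and gives

$$\sum_tP(E_t)\le\varepsilon^{-\ell}\sum_tP(t\le\tau\le t+\ell)\le(\ell+1)\varepsilon^{-\ell}<\infty.$$

*Step 2: chains of closed times are unlikely at every scale.*

Take any integer $\Lambda\ge4C_0$ with $\limsup_nP(\mathcal X(\Lambda,n))<\Lambda^{-2}/8$. By Lemma 3.5, all large $\Lambda$ qualify. Put $n_i=\Lambda^iL$. For $i\ge1$, call an $n_i$-cell *bad* if it contains a chain of closed times meeting at least $62$ cells of length $n_{i-1}$. By stationarity, all $n_i$-cells have the same probability $\beta_i$ of being bad. We claim that, for $L$ large enough,

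$$\beta_i\le\tfrac12\Lambda^{-2}\quad\text{for all }i\ge1.\tag{6}$$

Let $L\to\infty$ with $\Lambda$ fixed. By the ergodic theorem, almost surely and uniformly in $0\le t<\Lambda L$, the interval $[t,t+\ell)$ contains $\ell P(I_0=1)+o(L)$ active cycles, and the left-hand side of (5) is at least $-o(L)$ for all $g$ and $u$. So, with probability tending to one, all these times are open. Hence $\beta_1\to0$.

Suppose next that $[0,n_{i+1})$ is bad, and take a chain witnessing this. Assume that no two non-adjacent $n_i$-cells in this interval are bad. Then all its bad $n_i$-cells lie within one pair of adjacent cells, and the chain meets at least $30$ cells on one side of that pair. Restrict it to thirty consecutive visited cells there. None of them is bad, so $\mathcal X(\Lambda,n_{i-1})$ holds.

It remains to estimate the probability that two non-adjacent cells are bad. Put $n=n_i$. By stationarity, we may suppose that the first cell is $[0,n)$ and the second lies in $[2n,\infty)$. For $t<n$ we have $t+\ell\le5n/4$. Modify the definition of badness for the first cell by requiring (5) only for $u\le3n/2$. The modified event depends only on cycles before $3n/2$. It agrees with the original event unless

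$$\inf_{u>3n/2}W_u(g)<\max_{0\le u\le5n/4}W_u(g)\quad\text{for some }g\in G.$$

The probability $e(n)$ of this exception does not depend on $L$, and tends to zero by the ergodic theorem. Both cells are therefore bad with probability at most $\beta_i^2+2e(n)+\alpha(\lfloor n/2\rfloor)$. Summing over pairs of cells,

$$\beta_{i+1}\le\Lambda^2\big(\beta_i^2+2e(n_i)+\alpha(\lfloor n_i/2\rfloor)\big)+P(\mathcal X(\Lambda,n_{i-1})).$$

For large $L$, we have $\beta_1\le\frac12\Lambda^{-2}$ and $\beta_{i+1}\le\Lambda^2\beta_i^2+\frac14\Lambda^{-2}$ for all $i\ge1$. Now (6) follows by induction.

*Step 3: an algorithm that does not settle produces such chains.*

Fix an integer $N\ge2$. Suppose that $\tau=\infty$ and that $[m,Nm)$ contains no switch time. Let $h$ be the leader on that interval. By Lemma 3.1 ii),

$$\min_{m\le u\le Nm}W_u(h)\ge\min_{0\le u\le m}W_u(h)-2B.$$

Let $m\to\infty$, and consider the three possible signs of $\mu_h$.

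- If $\mu_h<0$, the probability of this inequality tends to zero.
- If $\mu_h=0$, its upper limit is at most the probability that Brownian motion on $[0,N]$ attains its minimum in $[0,1]$. This equals $\frac2\pi\arcsin N^{-1/2}\le N^{-1/2}$.
- If $\mu_h>0$, then $h$ must later lose the lead, because $\tau=\infty$. Lemma 3.1 ii) then gives $\inf_{u\ge Nm}W_u(h)\le\max_{0\le u\le m}W_u(h)$, whose probability tends to zero.

Thus

$$\limsup_mP\big(\tau=\infty,\ \text{no switch time in }[m,Nm)\big)\le KN^{-1/2}.\tag{7}$$

Take $\Lambda=N^{62}$ with $N$ large, and choose $L$ as in Step 2. Consider the $62$ intervals $[N^ln_{i-1},N^{l+1}n_{i-1})$, $0\le l\le61$. If each contains a switch time, then either $[0,n_i)$ is bad or there is an open switch time at or after $n_{i-1}$. By Step 1, the probability of the second alternative tends to zero as $i\to\infty$. From (6) and (7),

$$P(\tau=\infty)\le\tfrac12N^{-124}+62KN^{-1/2}.$$

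Letting $N\to\infty$ gives $\tau<\infty$ a.s. Statements (2) and (1) follow as before. ◇

The central limit theorem of [1], and its comparison with the algorithm without memory restriction (NMR), also have versions for dependent data. In NMR, the model of cycle $j$ is fitted to all the training samples of cycles $0,\dots,j$.

**Corollary 3.1** *Suppose that every input $x$ satisfies the hypotheses of Theorem 3.1 or of Theorem 3.3, and has exactly one good advisor $h(x)$.*

*i) If $\sum\alpha(n)<\infty$, then $\sqrt n\,\big(c_n(x,h(x))/n-\mu_{h(x)}(x)\big)_{x\in S_X}$ converges in law to $N(0,\Sigma)$, where*

$$\Sigma(x,x')=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(\xi_0(x,h(x)),\xi_j(x',h(x'))\big).$$

*ii) Let $f^{**}$ be the unique maximizer in $\mathcal F$ of the expected training reward. Suppose that the hypotheses also hold, with the same good advisors, when $\mathcal F$ is replaced by $\{f^{**}\}$. Then the expected validation reward of NMR tends to a limit $\rho^*>0$. The ratio of the expected rewards of MRLA and NMR tends to a limit which is at least*

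$$1-\frac{2\max|R|}{\rho^*}\,P(\hat f_0\ne f^{**}).$$

**Proof:** Part i) follows from (2), the theorem of [15] and the Cramér–Wold device.

For ii), since $P(h_j(x)\ne h(x))\to0$, the expected reward $\mathbb E\sum_x\xi_j(x,h_j(x))$ of MRLA tends to $\sum_x\mu_{h(x)}(x)$.

The class $\mathcal F$ is finite. By the ergodic theorem, the model of NMR therefore equals $f^{**}$ from some random cycle onwards. Our theorems for the class $\{f^{**}\}$ hold simultaneously for the countably many possible starting cycles and credit matrices. So NMR settles on $h(x)$ too, and its expected reward tends to the corresponding sum $\rho^*$ of positive means. The rewards defining the two limits agree when $\hat f_0=f^{**}$, and their sums over $x$ always differ by at most $2\max|R|$. ◇

**Remark 3.4:** Two questions remain open here. We do not identify the growth rate of the credits when no advisor is good. In the presence of neutral advisors, a narrow range of mixing rates lies between Theorem 3.3 and the counterexample of the next section.

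## 4 Examples

### 4.1 Experiments

The following four experiments are analysed exactly, without simulation. There is one input, $S_Y=\{1,2,3\}$ and $T=V=1$. Advisor $1$ always answers $1$, and $\mathcal F$ contains only the constant $2$. A correct answer earns $2$ and a wrong one earns $-1$. Initial credits are zero. The training samples play no role; take them i.i.d. and independent of everything else.

Let $Y_j$ be the validation label and $D_j=c_j(2)-c_j(1)$. Advisor $2$ leads exactly when $D_j\ge0$, and

$$D_{j+1}=\begin{cases}D_j-1+3\cdot1_{\{Y_j=2\}}&\text{if }D_j\ge0,\\ D_j+1-3\cdot1_{\{Y_j=1\}}&\text{if }D_j<0.\end{cases}\tag{8}$$

**Experiment 1.** Let $0<\epsilon<1/3$. A hidden stationary Markov chain $D'$ on $\mathbb Z$ follows the recursion (8). Given the past, $Y_j$ has law $(1-2\epsilon,\epsilon,\epsilon)$ if $D'_j\ge0$, and law $(\epsilon,\epsilon,1-2\epsilon)$ otherwise.

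In the other experiments the labels are independent given a hidden process. We specify their conditional law by the mean rewards $m_1,m_2$ of the two advisors, so that label $h\in\{1,2\}$ has probability $(1+m_h)/3$. Every label will have conditional probability at least $1/6$, so (H3) holds.

For Experiments 2 and 3, take i.i.d. nonnegative integers $(\nu_i)_{i\in\mathbb Z}$ with $\mathbb E\nu_0<1/8$, and set

$$F_j=\max_i\,(\nu_i-|j-i|)_+.$$

This is a.s. finite, and $|F_{j+1}-F_j|\le1$. Cycle $j$ is *calm* if $F_j=F_{j+1}=0$, which has probability at least $1-4\mathbb E\nu_0>1/2$.

The conditional law of $Y_j$ will depend only on $(F_j,F_{j+1})$. Suppose that no $i>n/2$ has $\nu_i>i-1$ and no $i\le n/2$ has $\nu_i>n-i$. Then the labels up to time $0$ and those from time $n$ onwards are computed from disjoint families of independent variables. Therefore

$$\alpha(n)\le C\sum_{m\ge n/2-1}P(\nu_0\ge m).\tag{9}$$

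**Experiment 2.** Let $P(\nu_0\ge m)\asymp m^{-2}(\log\log m)^3$ as $m\to\infty$. Take $m_2=(F_j-F_{j+1})/2$. Take $m_1=1/2$ on calm cycles and $m_1=-1/2$ on the others.

**Experiment 3.** Let $P(\nu_0\ge m)\asymp m^{-a-1}$, with $a>0$. Take $m_1$ as in Experiment 2, and $m_2=-m_1$.

**Experiment 4.** Let $U$ be a centred stationary Gaussian sequence with unit variance and $\mathrm{Cov}(U_0,U_n)\asymp(1+n)^{-\gamma}$, $0<\gamma<1$. Fractional Gaussian noise with Hurst index $1-\gamma/2$ is an example. Take $m_1=-m_2=\frac12\tanh(1-U_j)$.

### 4.2 Results

The first result shows that (H2) cannot be replaced by its analogue given the past alone, even under exponential mixing.

**Proposition 4.1** *In Experiment 1, (H1) holds, $\alpha(n)$ decays exponentially, and each label has probability at least $\epsilon$ given the past. Yet, with positive probability, the algorithm never settles and its limiting frequency of correct predictions is $\epsilon$.*

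**Proof:** The chain $D'$ is irreducible. It is aperiodic, since it can return to $0$ in two steps and in three. For small $s>0$, the function $e^{s|d+1/2|}$ contracts in expectation by a fixed factor outside $\{-1,0\}$. The geometric drift theorem [17, Theorem 15.0.1] gives a stationary law and exponential convergence to it in total variation, with an integrable prefactor. Hence $\alpha(n)$ decays exponentially.

By the symmetry $d\mapsto-1-d$, we have $P(D'_0\ge0)=1/2$. Thus $\mu_1=(1-3\epsilon)/2>0$ and $\mu_2=3\epsilon-1<0$.

On $\{D'_0=0\}$, which has positive probability, $D_j=D'_j$ for every $j\ge0$. The leader then changes infinitely often. It is correct with conditional probability $\epsilon$ at every cycle, so the martingale law of large numbers gives the stated frequency. ◇

The next result shows that the mixing condition of Theorem 3.3 is nearly optimal, and that neutral advisors must be excluded from Theorem 3.1.

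**Proposition 4.2** *In Experiment 2, (H3) holds, $\mu_1>0=\mu_2$ and $\alpha(n)=O((\log\log n)^3/n)$. Nevertheless, $P(\tau=\infty)>0$.*

**Proof:** Most cycles are calm, so $\mu_1>0$. The pairs $(F_0,F_1)$ and $(F_1,F_0)$ have the same law, so $\mu_2=0$. The mixing bound follows from (9).

The probability that no $u\in[2^l,2^{l+1})$ has $\nu_u\ge2^{l/2}(\log l)^{3/4}$ is at most $\exp(-c(\log l)^{3/2})$, which is summable in $l$. Almost surely, therefore, such a $u$ exists for every $l\ge l_0$, for some $l_0$ that we may take as large as we wish.

Condition on $(\nu_i)$. Condition also on the event, of positive probability, that $Y_j=2$ for $0\le j<t_0:=2^{l_0}$. Let $M$ be the martingale part of $D$ from time $t_0$ onwards. Its increments are bounded by $3$. By the maximal form of Azuma's inequality, if $l_0\ge5$, then with conditional probability at least $1/2$,

$$\max_{t_0\le t\le2^{l+2}}|M_t|\le y_l:=12\cdot2^{l/2}(\log l)^{1/2}\quad\text{for all }l\ge l_0.$$

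We work on this event.

Let $\zeta$ be the first calm cycle with $D_\zeta<0$, and suppose that it is finite. Since $D_j=2j$ up to time $t_0$, we have $\zeta>3t_0$. So $2^{l+1}\le\zeta<2^{l+2}$ for some $l\ge l_0$. Choose $u\in[2^l,2^{l+1})$ as above.

For $t_0\le j<\zeta$, the drift of $D$ is $1/2$ when $D_j<0$, and $(F_j-F_{j+1})/2$ otherwise. Looking at the last time up to $u$ at which $D\ge0$, we get $D_u\ge-1-2y_l$. In both cases the drift is at least $(F_j-F_{j+1})/2$. Since $F_\zeta=0$ and $F_u\ge\nu_u$,

$$D_\zeta\ge D_u+\tfrac12F_u-2y_l\ge\tfrac12\,2^{l/2}(\log l)^{3/4}-1-4y_l.$$

For $l_0$ large this is positive, a contradiction. Hence advisor $2$ leads at all of the infinitely many calm cycles, and $\tau=\infty$. ◇

Finally, the polynomial and Gaussian orders in Theorem 3.2 are attained.

**Proposition 4.3** *Experiments 3 and 4 satisfy (H1) and (H3). In Experiment 3, $\alpha(n)=O(n^{-a})$ and $P(\tau>n)\asymp n^{-a}$. In Experiment 4, $-\log P(\tau>n)\asymp n^\gamma$.*

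**Proof:** In both experiments $\mu_1=-\mu_2>0$. The upper bounds follow from (9) and Theorem 3.2.

In Experiment 3, with probability at least $cn^{-a}$ some $i\in[0,n]$ has $\nu_i>n$. Then no cycle in $[0,n]$ is calm, and on that interval $W(2)$ is conditionally a random walk with drift $1/2$. It stays nonnegative with probability bounded away from zero. In that case advisor $2$ leads throughout $[0,n]$, and $\tau>n$.

In Experiment 4, a lead at time $n$ is at most $2n$. So $\tau\le n$ implies

$$\Delta:=W_{17n}(1)-W_n(1)\ge-2n.$$

Let $\bar U$ be the average of $U_j$ over $[n,17n)$. Both $\mathrm{Var}(\bar U)$ and $\mathrm{Cov}(U_j,\bar U)$ are of order $n^{-\gamma}$, uniformly for $j$ in this interval. Given a positive value of $\bar U$, each such $U_j$ is thus Gaussian with mean at least $c\bar U$ and variance at most $1$.

It follows that $\mathbb E(\Delta\mid\bar U)\le-4n$ on $\{\bar U\ge C_1\}$, for a large constant $C_1$. Markov's inequality for the nonnegative variable $16n+\Delta$ gives $P(\Delta\ge-2n\mid\bar U)\le6/7$ there. Therefore

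$$P(\tau>n)\ge\tfrac17P(\bar U\ge C_1)\ge e^{-Cn^\gamma}.\qquad\Diamond$$
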